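\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The Sample Complexity of Spectral Clustering\\ of Data Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many samples are needed to recover the spectral clustering of $M$ unknown distributions, each observed through an i.i.d. data sequence. Let $\rho=\lambda_K/\lambda_{K+1}$ be the ratio of consecutive eigenvalues of the normalized Laplacian. For instances with comparable degrees and a bounded, well separated spectral embedding, the minimax number of samples per sequence at small error probability $\delta$ is of exact order
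\[
\sigma^{-2}\,R\;M^{\,1-\sqrt{1-\rho}}\,\log(1/\delta).
\]
Here $\sigma$ is the affinity bandwidth, and $R$ is logarithmic in $M$, in $1/\lambda_{K+1}$ and in the inverse of the smallest degree. Thus the absolute size of the eigengap costs only a logarithm, whereas every fixed positive eigenvalue ratio costs a power of $M$. The upper bound holds for any number $K$ of clusters and is attained by a sequential algorithm that knows none of the instance parameters. The lower bound holds for all algorithms, already for $K=2$. The upper bound comes from an entrywise perturbation theorem for the spectral embedding of an arbitrary weighted graph. This theorem does not involve the absolute eigengap, and its exponent $(1-\sqrt{1-\rho})/2$ is optimal.
\end{abstract}

\section{Introduction}

In the clustering of data sequences, the items to be grouped are probability distributions, and the distances between them have to be estimated from samples. The problem has been studied in the Fixed Sample Size (FSS) setting and in the Sequential (SEQ) setting, for $K$-Medoids \cite{wang,sreenivasan} and for Single Linkage \cite{singh}. A version with bandit feedback and kernel distances is treated in \cite{thuot}. The guarantees in these works are expressed through gaps between pairwise distances.

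Chandran, Reddy and Bhashyam \cite{source} take as the target the output of the Spectral clustering algorithm (SPEC) of Ng, Jordan and Weiss \cite{njw}, run on the true distances. This allows clusters such as rings, or blobs joined by a bridge. They ask for the fewest samples that recover this target with a given error probability, and they propose the algorithm SEQ-SPEC. Their analysis concerns exponential consistency and gives no lower bound. Its perturbation lemma has a factor $M^4/(m^3\beta)$, where $m$ is the smallest affinity within a cluster and $\beta$ is an absolute eigengap.\footnote{The consistency proofs in \cite{source} also assume $CM(4+2\sqrt K)^2<1/(2\sqrt2)$, where $C$ is the constant in Assumption~4 of that paper. That constant is at least $1$, so the condition cannot be met as written. We use none of these assumptions.} Both quantities are very small for elongated clusters and small bandwidths.

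Exact recovery requires control of every row of the eigenvector matrix. General entrywise bounds \cite{abbe,cape,damle} divide the size of the perturbation by an absolute eigengap, as the Davis--Kahan theorem does. Boedihardjo, Deng and Strohmer \cite{bds} treat graphs that are close to disconnected ones, requiring between-cluster degrees to be $O(1/\log M)$ times the connectivity of the clusters. Entrywise bounds for multi-kernel spectral clustering appear in \cite{lin}. Relative perturbation theory \cite{li} does replace absolute gaps by relative ones, but it works in unitarily invariant norms, and passing from these to a single row loses a factor $\sqrt M$.

In this work, we answer the question of \cite{source} in the minimax sense, up to constant factors (Theorem~\ref{th:main}). We first show that the factor $\sqrt M$ can be replaced by $M^{\theta}$, up to a factor $\sqrt{\log M}$, where $\theta=(1-\sqrt{1-\rho})/2$ (Theorems~\ref{th:amp} and~\ref{th:pert}). We then propose the algorithm CERT-SPEC, which stops when this bound certifies its output (Theorem~\ref{th:seq}). Finally, we construct instances on which every algorithm needs as many samples (Theorem~\ref{th:lower}). For example, if $\lambda_K/\lambda_{K+1}=3/4$, then order $\sqrt M$ samples from each sequence can be necessary, although order $\log M$ samples estimate all pairwise distances to any fixed accuracy. The power of $M$ stays bounded exactly when $\rho=O(1/\log M)$.

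\section{Problem Setup and Preliminaries}\label{sec:setup}

There are $M$ independent data sequences, and sequence $i\in[M]$ is i.i.d. with unknown distribution $p_i$. At each time step we observe one sample from every sequence. Fix $2\le K<M$, a bandwidth $0<\sigma\le1$, and a measurable kernel $\mathsf k$ with $\mathsf k(x,x)\le1$ and separable reproducing kernel Hilbert space. Let $d_{ij}$ be the Maximum Mean Discrepancy (MMD) between $p_i$ and $p_j$, that is, the distance between their mean embeddings \cite{gretton}. The instance $P=(p_i)$ has the affinity matrix
\[
A_{ij}=\exp(-d_{ij}^2/2\sigma^2)\,\mathbf 1\{i\ne j\}.
\]
The distance between the empirical mean embeddings at time $t$ is $\hat d_{ij}$. A hat marks any quantity computed from these estimates. The letters $c,C$ denote positive absolute constants that may change from line to line.

By a \emph{graph} we mean a symmetric, nonnegative, irreducible $M\times M$ matrix $A$ with zero diagonal. We write
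\[
D_i=\sum_jA_{ij},\quad D=\mathrm{diag}(D_i),\quad L=D-A,\quad \Delta=D^{-1}L,\quad \pi_i=\frac{D_i}{\sum_jD_j},
\]
and $D_*=\min_iD_i$, $\pi_*=\min_i\pi_i$. For a function $u$ on $[M]$, $\pi(u)$ is its mean and $\|u\|_p$ is its $L^p(\pi)$ norm. The Euclidean norm and its operator norm are denoted by $\|\cdot\|$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_M\le2$ be the eigenvalues of $\Delta$, with $L^2(\pi)$-orthonormal eigenfunctions $f_1=1,f_2,\dots,f_M$. Put
\[
F_i=(f_1(i),\dots,f_K(i))^T,\qquad Y_i=F_i/\|F_i\|.
\]
The vectors $\sqrt\pi f_k$ are orthonormal eigenvectors of $D^{-1/2}AD^{-1/2}$, so the $Y_i$ are the spectral points of \cite{njw,source}. SPEC returns the partition of these points that minimizes the $K$-Means cost. The true clustering is the output of SPEC on $A$.

Our results use the following parameters.
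\begin{itemize}
\item The \emph{eigenvalue ratio} is $\rho=\max\{\lambda_K/\lambda_{K+1},\pi_*\}$. We put
\[
\lambda=\rho\lambda_{K+1},\qquad \theta(\rho)=\frac{1-\sqrt{1-\rho}}2 .
\]
The floor $\pi_*$ is a convenience. It changes $\pi_*^{-\theta(\rho)}$ by a bounded factor.
\item The \emph{coherence} is $\mu=\max_i\|F_i\|\ge1$.
\item The \emph{margin} $\gamma$ is the supremum of the $r\in[0,1]$ such that all configurations $Y'$ with $\max_i\|Y_i'-Y_i\|\le r$ have the same unique optimal $K$-Means partition. It is $0$ if there is no such $r$.
\item The \emph{logarithmic range} of an affinity matrix is $R=\log\big(2M^2/(\lambda_{K+1}D_*)\big)$.
\item The \emph{amplification factor} is
\[
\Xi=\max\{\|w\|_\infty:\ w\ge0,\ \Delta w\le\lambda w,\ \|w\|_1=1\}\in[1,1/\pi_*].
\]
\end{itemize}
An instance is \emph{well posed} if $\rho<1$ and $\gamma>0$. We define
\[
\kappa=\frac{\sqrt K\mu^2\,\Xi}{1-\rho},\qquad H=\frac{R\,\kappa^2}{\sigma^2\gamma^2},
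\]
with $H=\infty$ if the instance is not well posed. An algorithm with stopping time $N$ is \emph{$\delta$-correct} if, on every well posed instance, it stops almost surely and returns the true clustering with probability at least $1-\delta$.

\section{Certified Sequential Spectral Clustering Algorithm (CERT-SPEC)}

CERT-SPEC is given in Algorithm~\ref{alg}, where $C_0$ is a sufficiently large absolute constant.

\begin{algorithm}[h]
\caption{CERT-SPEC}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K$, $\sigma$, $\delta\in(0,1)$
\STATE \textbf{Initialize:} $j=0$
\REPEAT
\STATE Set $j\leftarrow j+1$, $t_j=\lceil2^j/\sigma^2\rceil$ and $\delta_j=\delta/(2j^2)$.
\STATE Sample up to time $t_j$, form $\hat A$, and run SPEC on it.
\STATE Compute $\hat\pi_*$ and $\hat H$ from $\hat A$.
\UNTIL{$t_j\ge C_0\hat H\log\big(1/(\hat\pi_*\delta_j)\big)$}
\STATE \textbf{Output:} the last partition found in Line 5
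\end{algorithmic}
\end{algorithm}

The estimate in Line 5 is the one used by SEQ-SPEC. The difference is in the stopping rule. SEQ-SPEC looks only at the separation of the estimated spectral points. Line 7 also accounts for how far sampling noise can move them, which the separation alone does not reveal (Section~\ref{sec:lower}).

The algorithm uses $O(\log N)$ eigendecompositions, and $\hat\Xi$ is the largest of the values of $M$ linear programs. We make no claim about the cost of exact $K$-Means or of computing its margin. Any lower bound on $\hat\gamma$ may be used without affecting correctness.

\section{Performance Analysis of CERT-SPEC}

We first bound the amplification factor (Theorem~\ref{th:amp}) and obtain an entrywise perturbation bound (Theorem~\ref{th:pert}). These two results hold for arbitrary graphs. We then analyze FSS SPEC (Theorem~\ref{th:fss}) and CERT-SPEC (Theorem~\ref{th:seq}). Complete proofs are in the Technical Appendix.

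\begin{theorem}\label{th:amp}
Every graph with $\rho<1$ satisfies
\[
\Xi\le\frac{10\mu^3}{1-\rho}\,\pi_*^{-\theta(\rho)}
\qquad\text{and}\qquad
\Xi\le e\,\max_{i,j}\frac{(e^{-\Delta/\lambda})_{ij}}{\pi_j}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
We test $\Delta w\le\lambda w$ against $w^{p-1}$, as in Moser's method \cite{moser}. By the Stroock--Varopoulos inequality \cite{varopoulos}, this controls $\|w\|_p$ as long as $4(p-1)/p^2>\rho$. The critical value is $p=1/\theta(\rho)$. At this value we continue the power linearly above a level close to $\|w\|_\infty$, which gives the endpoint bound with no logarithmic loss.
\end{proof}

The relation $\rho=4(p-1)/p^2$ is familiar from the $L^p$ spectrum of hyperbolic space \cite{dst}. The second bound in Theorem~\ref{th:amp} shows that there is no amplification when the random walk has a bounded density at time $1/\lambda$.

\begin{theorem}\label{th:pert}
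Let $A$ be a graph with $\rho<1$, and let $A'$ be a graph with
\[
|A'_{ij}-A_{ij}|\le\eta\,(A_{ij}+\lambda D_*/M)\quad\text{for all }i\ne j.
\]
If $\eta\kappa\sqrt{\log(1/\pi_*)}\le c$, then $\rho'<1$ and there is an orthogonal matrix $O$ such that
\[
\max_i\|Y_i'-OY_i\|\le C\eta\kappa\sqrt{\log(1/\pi_*)}
\le\frac{C\sqrt K\mu^5}{(1-\rho)^2}\;\eta\;\pi_*^{-\theta(\rho)}\sqrt{\log(1/\pi_*)}.
\]
\end{theorem}
\begin{proof}[Proof sketch]
The stochastic matrix $T=\lambda(\Delta+\lambda)^{-1}$ has the same eigenfunctions as $\Delta$. An entropy estimate shows that its rows move little in total variation, however small $\lambda$ is. The estimate is a discrete counterpart of those for diffusions in \cite{brs}. The error in an eigenfunction is then dominated by a nonnegative solution of $\Delta w\le\lambda w$ with small mean, and the definition of $\Xi$ applies.
\end{proof}

\begin{theorem}\label{th:fss}
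Let $E_t$ be the event that SPEC, run on $t$ samples from each sequence, does not return the true clustering. For every well posed instance and every $t\ge1$,
\[
\Prob[E_t]\le\pi_*^{-1}\exp(-ct/H).
\]
\end{theorem}
\begin{proof}[Proof sketch]
Pairs with $d_{ij}>4\sigma\sqrt R$ are negligible. On the other pairs, a distance error $\epsilon$ changes the affinity by a factor $1+O(\epsilon\sqrt R/\sigma)$. Theorem~\ref{th:pert} and a union bound would lose a factor $\log(1/\pi_*)$. We avoid this loss by showing that each sequence has bounded weight in the entropy estimate, so that the independent errors average out.
\end{proof}

\begin{theorem}\label{th:seq}
CERT-SPEC is $\delta$-correct. On every well posed instance,
\[
\E[N]\le CH\Big(\log\frac1{\pi_*\delta}+\log\log(3\sigma^2H)\Big).
\]
\end{theorem}
\begin{proof}[Proof sketch]
For correctness, we regard $A$ as a perturbation of $\hat A$. For the stopping time, we regard $\hat A$ as a perturbation of $A$ and show that $\hat H\le CH$.
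\end{proof}

\section{Lower Bound and Optimality of CERT-SPEC}\label{sec:lower}

Let $\mathcal P(\rho_0,R_0,g)$ be the class of instances with
\[
\rho\le\rho_0,\qquad R\le R_0,\qquad\gamma\ge g,\qquad\mu\le3,\qquad\pi_*\ge\frac1{2M}.
\]
The last condition says that every degree is at least half the average degree. In this section $K=2$, and $\mathsf k$ is any Gaussian kernel on a Euclidean space. An algorithm may use the samples in any way, not only through MMD estimates.

\begin{theorem}\label{th:lower}
There are absolute constants $c,C,\gamma_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:range}
C/M\le\rho_0<1,\qquad C\log M\le R_0\le1/(4\sigma^2).
\end{equation}
Then there are instances $P^0\in\mathcal P(\rho_0,R_0,\gamma_0)$ and $P^1\in\mathcal P(\rho_0,R_0,\gamma_0\rho_0)$ such that every algorithm that stops almost surely and errs with probability at most $\delta\le1/4$ on both of them satisfies
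\[
\E_{P^0}[N]\ge c\,\frac{R_0}{\sigma^2}\,M^{1-\sqrt{1-\rho_0}}\,\log\frac1\delta .
\]
\end{theorem}
\begin{proof}[Proof sketch]
Two large blobs are joined by a bridge of two sequences, and a long path hangs from the bridge. The $k$th edge from the free end of the path has weight proportional to $k(k-\theta)$, with $\theta\approx\theta(\rho_0)$. A discrete Hardy inequality keeps $\lambda_3$ above $\lambda_2/\rho_0$.

Under $P^0$ the bridge is balanced, and $f_2$ vanishes on the path. Under $P^1$ the two bridge weights are changed by a factor $1+O(M^{-\theta})$. On the path, $f_2$ is then of order $k^{-\theta}$, so the free end changes cluster. Only the two bridge distributions differ between the instances, and they are hard to tell apart.
\end{proof}

Both instances lie in $\mathcal P(\rho_0,R_0,\gamma_0\rho_0)$. For fixed $\rho_0$, the lower bound therefore persists when the algorithm is promised a constant margin. The same construction shows that the exponent $\theta(\rho)$ in Theorems~\ref{th:amp} and~\ref{th:pert} cannot be reduced for any $\rho\in(0,1)$, even for regular graphs. We now state the main result.

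\begin{theorem}\label{th:main}
Fix $a>0$. Assume \eqref{eq:range}, $\rho_0\le1-a$ and $\delta\le1/(M\log R_0)$. Then
\[
\inf_{\delta\text{-correct algorithms}}\ \sup_{P\in\mathcal P(\rho_0,R_0,\gamma_0)}\E_P[N]\ \asymp\ \frac{R_0}{\sigma^2}\,M^{1-\sqrt{1-\rho_0}}\,\log\frac1\delta,
\]
where the implied constants depend only on $a$. CERT-SPEC attains this order.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{th:lower}. On the class, Theorem~\ref{th:amp} gives $\sigma^2H\le Ca^{-4}R_0M^{2\theta(\rho_0)}$. By the condition on $\delta$, the bracket in Theorem~\ref{th:seq} is at most a constant depending on $a$ times $\log(1/\delta)$.
\end{proof}

\section{Conclusions}

The number of samples needed for spectral clustering of data sequences is governed by the ratio $\lambda_K/\lambda_{K+1}$, through the exponent $1-\sqrt{1-\lambda_K/\lambda_{K+1}}$. The absolute scale of the eigenvalues enters only through a logarithm. CERT-SPEC attains the optimal order simultaneously in $M$, $R$, $\sigma$ and $\delta$. We have not optimized the dependence on $K$, $\mu$, $\gamma$ or $1-\rho$. For constant $\delta$, our bounds differ by a factor $\log(M\log R)$.

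\newpage
\appendices
\begin{center}\Large\bfseries Technical Appendix\end{center}

Let $\Pi$ be the orthogonal projection in $L^2(\pi)$ onto the span of $f_1,\dots,f_K$, and let $Q=I-\Pi$. The definition of $\mu$ gives
\begin{equation}\label{eq:proj}
\|\Pi u\|_2=\Big\|\sum_i\pi_iu_iF_i\Big\|\le\mu\|u\|_1,\qquad\|\Pi u\|_\infty\le\mu\|u\|_2 .
\end{equation}
We write $\cE(u,v)=u^TLv=\sum_{i<j}A_{ij}(u_i-u_j)(v_i-v_j)$, so that $\pi(u\,\Delta v)=\cE(u,v)/\sum_iD_i$. The matrix
\[
T=\lambda(\Delta+\lambda)^{-1}=(L+S)^{-1}S,\qquad S=\lambda D,
\]
is stochastic with positive entries. It preserves $\pi$ and satisfies $\Delta T=\lambda(I-T)$.

Primes denote the quantities of a second graph $A'$. We call $A'$ \emph{$\eps$-close} to $A$ if
\begin{align}
&|D_i'-D_i|\le\eps D_i\quad\text{and}\quad|\lambda_k'-\lambda_k|\le\eps(\lambda_k+\lambda)\quad\text{for all }i,k,\label{eq:C1}\\
&\|T'-T\|_\infty\le\eps.\label{eq:C2}
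\end{align}
For $\eps\le c$, condition \eqref{eq:C1} implies that each of $\pi_i$, $D_*$, $\lambda_{K+1}$, $\lambda$ and $\rho$ changes by a factor $1+O(\eps)$. It follows that if $A'$ is $\eps$-close to $A$, then $A$ is $2\eps$-close to $A'$. For affinity matrices, $\lambda_{K+1}\le2$ and $D_i\le M$ give
\begin{equation}\label{eq:R}
3\le M\le1/\pi_*\le e^R,\qquad \lambda D_*\ge\pi_*\lambda_{K+1}D_*\ge Me^{-2R}.
\end{equation}
In particular, \eqref{eq:C1} with $\eps\le c$ changes $R$ and $\log(1/\pi_*)$ by at most a factor $2$.

The lemmas used below are stated and proved in Appendices~\ref{app:tech} and~\ref{app:aux}. Their proofs do not use the theorems.

\section{Proof of the Bounds on the Amplification Factor (Theorem~\ref{th:amp})}
\begin{proof}
Let $w\ge0$ satisfy $\Delta w\le\lambda w$ and $\|w\|_1=1$. Let $\Phi$ be continuous and piecewise $C^1$ on $[0,\infty)$, and put $\Psi(x)=\int_0^x\Phi'(y)^2dy$. By Cauchy--Schwarz, $(\Phi(x)-\Phi(y))^2\le(x-y)(\Psi(x)-\Psi(y))$. Summing over edges and using $\Psi\ge0$,
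\[
\pi\big(\Phi(w)\,\Delta\Phi(w)\big)\le\pi\big(\Psi(w)\,\Delta w\big)\le\lambda\,\pi\big(w\Psi(w)\big).
\]
By \eqref{eq:proj}, every $u$ satisfies $\pi(u\,\Delta u)\ge\lambda_{K+1}(\|u\|_2^2-\mu^2\|u\|_1^2)$. Therefore
\begin{equation}\label{eq:test}
\pi\big(\Phi(w)^2-\rho\,w\Psi(w)\big)\le\mu^2\|\Phi(w)\|_1^2 .
\end{equation}
Put $p=1/\theta(\rho)>2$, so that $\rho=4(p-1)/p^2$.

\emph{Step 1: the critical exponent.} For $b>0$, take $\Phi(x)=x\min(x,b)^{p/2-1}\le x^{p/2}$. Then $\rho\Psi(x)=x^{p-1}$ for $x\le b$, and $\rho\Psi(x)=b^{p-1}+\rho b^{p-2}(x-b)$ for $x>b$. Hence
\[
\Phi(x)^2-\rho x\Psi(x)=(1-\rho)\,b^{p-2}\,x\,(x-b)_+\ge0 .
\]
Choose $b=(1-1/p)\|w\|_\infty$. On the left of \eqref{eq:test}, keep only a vertex where $w$ is largest. Since $(1-1/p)^{p-2}\ge1/e$, we get
\[
\frac{(1-\rho)\pi_*}{ep}\,\|w\|_\infty^p\le\mu^2\|w\|_{p/2}^p .
\]
Since $p\ge2$, $\mu\ge1$ and $(ep)^{1/p}\le\sqrt{2e}$, this gives
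\begin{equation}\label{eq:step1}
\|w\|_\infty\le\frac{\sqrt{2e}\,\mu}{\sqrt{1-\rho}}\;\pi_*^{-1/p}\,\|w\|_{p/2}.
\end{equation}

\emph{Step 2: the norm of order $p/2$.} If $p\le4$, take $\Phi(x)=x$ in \eqref{eq:test}. This gives $\|w\|_{p/2}\le\|w\|_2\le\mu/\sqrt{1-\rho}$. If $p>4$, put $q=p/2$ and take $\Phi(x)=x^{q/2}$. Then $\rho x\Psi(x)=\frac{p-1}{2p-4}x^q\le\frac34x^q$. By \eqref{eq:test} and H\"older's inequality,
\[
\tfrac14\|w\|_q^q\le\mu^2\,\pi(w^{q/2})^2\le\mu^2\,\pi(w)\,\pi(w^{q-1})\le\mu^2\|w\|_q^{q-1}.
\]
In both cases $\|w\|_{p/2}\le4\mu^2/\sqrt{1-\rho}$. Since $4\sqrt{2e}<10$, the first bound follows from \eqref{eq:step1}.

For the second bound, the derivative of $s\mapsto e^{\lambda s}e^{-s\Delta}w$ is $e^{\lambda s}e^{-s\Delta}(\lambda w-\Delta w)\ge0$. Taking $s=1/\lambda$ gives $w_i\le e\sum_j(e^{-\Delta/\lambda})_{ij}w_j$, and we use $\sum_j\pi_jw_j=1$.
\end{proof}

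\section{Proof of the Entrywise Perturbation Bound (Theorem~\ref{th:pert})}
\begin{proof}
The hypothesis lets us write $A'_{ij}=(1+\xi_{ij})A_{ij}+\zeta_{ij}$, with symmetric $\xi,\zeta$ satisfying $|\xi_{ij}|\le\eta$ and $|\zeta_{ij}|\le\eta\lambda D_*/M$. By Lemma~\ref{lem:weights}, $A'$ is $C\eta\sqrt{\log(1/\pi_*)}$-close to $A$. Lemma~\ref{lem:embed} gives the first inequality, and Theorem~\ref{th:amp} gives the second.
\end{proof}

\section{Proof of the Error Bound for FSS SPEC (Theorem~\ref{th:fss})}
\begin{proof}
Let $C_1$ be a large absolute constant and put $\delta'(t)=\pi_*^{-1}\exp(-t/(C_1H))$. We may assume that $\delta'(t)<1$. With this error probability, the number $\eps$ in Lemma~\ref{lem:stat} equals $\gamma/(\kappa\sqrt{C_1})$. By Lemmas~\ref{lem:stat} and~\ref{lem:embed}, with probability at least $1-\delta'(t)$, SPEC has the same output on $\hat A$ and on $A$. This proves the theorem. For later use, we note that on the same event
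\begin{equation}\label{eq:Hhat}
\hat H\le CH,\qquad\log(1/\hat\pi_*)\le2\log(1/\pi_*),
\end{equation}
where $C$ does not depend on $C_1$.
\end{proof}

\section{Proof of the Guarantees for CERT-SPEC (Theorem~\ref{th:seq})}
\begin{proof}
Since $\sum_j\delta_j\le\delta$, the events of Lemma~\ref{lem:stat} for all pairs $(t_j,\delta_j)$ hold together with probability at least $1-\delta$. Suppose that they hold and that the algorithm stops at stage $j$. The stopping rule says that $\hat\eps\,\hat\kappa\le\hat\gamma/\sqrt{C_0}$. For large $C_0$, Lemma~\ref{lem:stat}(b) shows that $A$ is $C\hat\eps$-close to $\hat A$. Lemma~\ref{lem:embed}, with $\hat A$ as the reference graph, then shows that the output is the true clustering.

For the stopping time, take $C_1$ large compared with $C_0$. Let $j_0$ be the least index such that $t_j\ge2C_1H\log(1/(\pi_*\delta_j))$ for all $j\ge j_0$. Since $2^j\le\sigma^2t_j\le2^{j+1}$ and $\sigma^2H\ge1$,
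\[
t_{j_0}\le CH\big(\log(1/(\pi_*\delta))+\log\log(3\sigma^2H)\big).
\]
For $j\ge j_0$, the inequalities \eqref{eq:Hhat} at time $t_j$ imply the stopping condition. Hence $\Prob[N>t_j]\le\delta'(t_j)\le\exp(-t_j/(2C_1H))$. As the $t_j$ grow geometrically,
\[
\E[N]\le t_{j_0}+\sum_{j\ge j_0}t_{j+1}\exp\big(-t_j/(2C_1H)\big)\le t_{j_0}+CH .
\]
In particular, $N$ is finite almost surely.
\end{proof}

\section{Proof of the Lower Bound (Theorem~\ref{th:lower})}
\begin{proof}
By \eqref{eq:range}, the numbers $M$, $\rho_0M$ and $R_0/\log M$ exceed any prescribed absolute constant. Let $c_0$ be a small absolute constant, and put
\[
\theta=(1-1/M)\,\theta(\rho_0),\quad\beta=\theta(1-\theta),\quad n=\lfloor c_0\theta M\rfloor\ge2,\quad\ell=10^{-4}R_0,\quad\tau=e^{-9\ell}.
\]
We have $\rho_0/8\le\theta<1/2$ and $\rho_0/4-\beta=(\theta(\rho_0)-\theta)(1-\theta(\rho_0)-\theta)\ge\theta(\rho_0)/(2M^2)$. Therefore
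\begin{equation}\label{eq:slack}
4\beta\le\rho_0\big(1-1/(2M^2)\big).
\end{equation}

\emph{Step 1: a Hardy inequality.} Define $h_1=1$ and $h_{k+1}=(1-\theta/k)h_k$. Then $0<h_n\le n^{-\theta}$. By induction, $\sum_{l\le k}h_l=h_k(k-\theta)/(1-\theta)$. Hence
\begin{equation}\label{eq:flux}
k(k-\theta)(h_k-h_{k+1})=\theta(k-\theta)h_k=\beta\sum_{l\le k}h_l .
\end{equation}
We claim that, for all $u\in\mathbb R^n$,
\begin{equation}\label{eq:hardy}
\sum_{k<n}k(k-\tfrac12)(u_k-u_{k+1})^2+\tfrac12(n-\tfrac12)u_n^2\ \ge\ \tfrac14\sum_{k\le n}u_k^2 .
\end{equation}
The matrix of the form on the left is irreducible and has nonpositive off-diagonal entries. By \eqref{eq:flux} with $1/2$ in place of $\theta$, it has a positive eigenvector with eigenvalue $1/4$. By the Perron--Frobenius theorem, this is its smallest eigenvalue.

\emph{Step 2: two regular graphs.} Split $[M]$ into \emph{groups}: pairs $B_1,\dots,B_n$, a set $V$ of size $\lfloor M/5\rfloor$, and the set $U$ of remaining indices. Put $s_0=0$ and $s_1=(1+\theta/2)/3$. For $\nu\in\{0,1\}$, let $g^\nu$ be the function equal to $s_\nu h_k$ on $B_k$, to $y_V^\nu=2$ on $V$, and to $y_U^\nu$ on $U$. The constant $y_U^\nu$ is chosen so that $g^\nu$ sums to zero, which gives $y_U^\nu=-1/2+O(n/M)$. For $J\in\{U,V\}$, put
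\[
a_J^\nu=\beta|J|\,\frac{y_J^\nu}{y_J^\nu-s_\nu h_n}>0 .
\]
Then $a_J^0=\beta|J|$, and
\begin{equation}\label{eq:tilt}
|\log(a_J^1/a_J^0)|\le Ch_n,\qquad a_V^\nu\ge\beta|V|\ge n .
\end{equation}

The graph $W^\nu$ has a \emph{link} of total weight $2\tau k(k-\theta)$ between $B_k$ and $B_{k+1}$ for each $k<n$. It also has a link of total weight $\tau a_J^\nu$ between $B_n$ and each $J\in\{U,V\}$. The weight of a link is spread equally over all pairs of vertices between its two groups. Within each group, all pairs get the same weight, chosen so that every degree equals $1$. Thus entries on links lie in $[\tau/M,\tau M^2]$, and entries within a group $J$ equal $(1-O(\tau M^2))/(|J|-1)$.

We have $Lg^\nu=\tau\beta g^\nu$. Indeed, both sides are constant on groups. Their sums over $U$ and over $V$ agree by the definition of $a_J^\nu$. Their sums over $B_1\cup\dots\cup B_k$ agree for $k<n$ by \eqref{eq:flux}. Their sums over $[M]$ are both zero.

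The functions that are constant on groups form an invariant subspace of $L$. Its orthogonal complement consists of the functions with zero sum on every group, and there $L\succeq I$. If $u$ is constant on groups and vanishes on $U\cup V$, then \eqref{eq:hardy} and \eqref{eq:tilt} give $u^TLu\ge(\tau/4)u^Tu$. Vanishing on $U\cup V$ imposes two linear conditions, so $\lambda_3\ge\tau/4$ by the Courant--Fischer theorem. Since $\beta<1/4$, it follows that
\[
\lambda_2=\tau\beta,\qquad f_2=g^\nu/\|g^\nu\|_2,\qquad\rho(W^\nu)\le4\beta .
\]
Also $\|g^\nu\|_2^2=\frac45\cdot\frac14+\frac15\cdot4+O(n/M)=1+O(n/M)$, so $\mu(W^\nu)\le2.5$.

\emph{Step 3: the two clusterings differ.} Put $y(x)=(1,x)^T/\sqrt{1+x^2}$. The $i$th spectral point of $W^\nu$ is within $Cn/M$ of $y(g_i^\nu)$. The vectors $y(-1/2)$ and $y(2)$ are orthonormal, and
\begin{equation}\label{eq:bisector}
\|y(x)-y(-\tfrac12)\|^2-\|y(x)-y(2)\|^2=\frac{2(3x-1)}{\sqrt{5(1+x^2)}} .
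\end{equation}
Move each spectral point by at most $r$, and suppose that $r'=r+n/M$ is below a small absolute constant. The centers $y(-1/2)$ and $y(2)$ have $K$-Means cost at most $CMr'$. Since $|U|,|V|\ge M/6$, any optimal partition has a centroid within $C\sqrt{r'}$ of each of these two vectors. Each point is assigned to a nearest centroid, so $U$ lies in one cell and $V$ in the other. There are only $2n$ other points, so the centroids are in fact within $Cr'$ of the two vectors. By \eqref{eq:bisector}, $i$ lies with $V$ if $3g_i^\nu-1>Cr'$, and with $U$ if $3g_i^\nu-1<-Cr'$.

For $\nu=0$ we have $3g_i^0-1=-1$ on every pair $B_k$. So all pairs lie with $U$, and $\gamma(W^0)\ge c$. For $\nu=1$ we have $3g_i^1-1=\theta/2$ on $B_1$, and $3g_i^1-1\le-\theta/2$ on the other pairs. Since $n/M\le c_0\theta$, for small $c_0$ the pair $B_1$ lies with $V$, and $\gamma(W^1)\ge c\theta$.

\emph{Step 4: realizing the graphs by distributions.} Put $\tau_0=e^{-10\ell}$. We first construct probability vectors $q_i^0$ on a finite set of atoms such that
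\begin{equation}\label{eq:gram}
\|q_i^0\|^2=\tfrac23,\qquad\langle q_i^0,q_j^0\rangle=\frac1{R_0}\log\frac{\max\{W^0_{ij},\tau_0\}}{\tau_0}\quad(i\ne j).
\end{equation}
The required inner product is exactly $0$ for distinct unlinked groups. Up to an error $O(\log M/R_0)$, it is $10^{-4}$ for linked groups and $10^{-3}$ within a group. We use three kinds of atoms.
\begin{itemize}
\item Each link has one atom, used only by its two groups. Both give it the same mass, about $0.01$, which produces the required inner product between them.
\item Each group has one atom, whose mass produces the required inner product within the group. A group has between one and three links, so this mass lies in $[0.02,0.035]$.
\item Each index has two private atoms with masses $x>x'$. Let $b_1\le0.07$ and $b_2\le0.002$ be the sum and the sum of squares of its masses so far. We solve $x+x'=1-b_1$ and $x^2+x'^2=2/3-b_2$. This gives $(x-x')^2\in[0.32,0.47]$ and $x'>0.1$.
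\end{itemize}

For $i\notin B_n$, put $q_i^1=q_i^0$. For $i\in B_n$, change the masses on the atoms of the links to $U$ and $V$ so that \eqref{eq:gram} holds on these links with $W^1$ in place of $W^0$. Then solve again for the group mass and the private masses, keeping the norm and the inner product within $B_n$ unchanged. By \eqref{eq:tilt}, the link masses change by $O(h_n/R_0)$. All square roots taken above have arguments bounded away from zero, so every mass changes by $O(h_n/R_0)$.

Let $\bar q$ be uniform on the eight atoms used by $B_n$. Put $\omega=\sigma\sqrt{R_0}\le1/2$, and define $P^\nu$ by
\[
p_i^\nu=(1-\omega)\bar q+\omega q_i^\nu .
\]
Suppose first that the atoms have orthonormal feature vectors. Then $d_{ij}^2=\omega^2(4/3-2\langle q_i^\nu,q_j^\nu\rangle)$. Put $Z=e^{-2R_0/3}/\tau_0$. The entry $A_{ij}^\nu/Z$ equals $W_{ij}^\nu$ on links, $W_{ij}^0=(1+O(\tau M^2))W_{ij}^\nu$ within groups, and $\tau_0$ for all other $i\ne j$. The graph $W^\nu$ has $\lambda D_*\ge\tau/M$. Hence $A^\nu/Z$ is a perturbation of $W^\nu$ as in Theorem~\ref{th:pert}, with $\eta=M^{-6}/2$. For the Gaussian kernel, we place the atoms far enough apart. By continuity, the same then holds with $\eta=M^{-6}$.

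By \eqref{eq:slack} and $\Xi\le M$, we have $\kappa(W^\nu)\le CM^3$. Lemmas~\ref{lem:weights} and~\ref{lem:embed} therefore apply with $\eps=CM^{-6}\sqrt{\log M}$, and $\eps\kappa\le M^{-2}$. Scaling by $Z$ does not affect $\Delta$ or $\pi$. It follows that $P^\nu$ has the clustering of $W^\nu$, at least half its margin, $\mu\le3$ and $\pi_*\ge1/(2M)$. By \eqref{eq:slack}, it has $\rho\le\rho_0$. Finally, $\lambda_3\ge\tau/5$ and $D_*\ge Z/2$ give
\[
R\le\log(20M^2)+2R_0/3-\ell\le R_0 .
\]
So both instances lie in the stated classes, for a small absolute constant $\gamma_0$.

\emph{Step 5: change of measure.} The instances differ only in the two distributions indexed by $B_n$. These differ by $O(\omega h_n/R_0)$ on at most eight atoms, each of which has mass at least $1/16$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence,
\[
\sum_i\KL(p_i^0\|p_i^1)\le\frac{C\omega^2h_n^2}{R_0^2}\le\frac{C\sigma^2}{R_0}\,n^{-2\theta}\le\frac{C\sigma^2}{R_0}\,M^{-2\theta(\rho_0)}.
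\]
The last step uses $n\ge c_0\theta M/2$ and the boundedness of $\theta^{-2\theta}$ and $M^{1/M}$. The true clusterings of $P^0$ and $P^1$ differ. Apply Lemma~\ref{lem:change} to the event that the output is the true clustering of $P^0$. Since $\log(1/(2.4\delta))\ge\frac13\log(1/\delta)$ for $\delta\le1/4$, the theorem follows.
\end{proof}

The entries of the regular graphs $W^0$ and $W^1$ agree up to a factor $1+O(M^{-\theta(\rho_0)})$. By Step 3, under every rotation some spectral point moves by at least $\gamma(W^0)\ge c$. Letting $M\to\infty$ with $\rho_0$ fixed shows that the exponent in Theorem~\ref{th:pert}, and hence in Theorem~\ref{th:amp}, is optimal.

\section{Technical Results Used in the Main Proofs}\label{app:tech}

\begin{lemma}\label{lem:embed}
Suppose that $\rho<1$, that $A'$ is $\eps$-close to $A$, and that $\eps\kappa\le c$. Then $\rho'<1$ and $\kappa'\le C\kappa$. Moreover, for some orthogonal $O$ and all $i$,
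\[
\|F_i'-OF_i\|\le C\eps\kappa\|F_i\|,\qquad\|Y_i'-OY_i\|\le C\eps\kappa .
\]
If in addition $\gamma>0$ and $\eps\kappa\le c\gamma$, then SPEC has the same output on $A$ and $A'$, and $\gamma'\ge\gamma/2$.
\end{lemma}
\begin{proof}
Since $\eps\le c(1-\rho)$, we have $1-\rho'\ge(1-\rho)/2$. Fix $k\le K$, and write $f=f_k'$, $b=\lambda_k/\lambda$ and $b'=\lambda_k'/\lambda'$. Then $b,b'\in[0,1]$, $|b-b'|\le C\eps$, and $f=(1+b')T'f$. By \eqref{eq:C2},
\[
f=(1+b)Tf+u,\qquad\|u\|_\infty\le C\eps\|f\|_\infty .
\]
Put $v=QTf$. Then $Qf=(1+b)v+Qu$. From $\Delta T=\lambda(I-T)$ we get
\[
\Delta v=\lambda_kv+\lambda Qu .
\]
Since $v$ is in the range of $Q$, we have $\|v\|_2\le\lambda\|u\|_2/(\lambda_{K+1}-\lambda)\le\|u\|_\infty/(1-\rho)$. By \eqref{eq:proj}, $\|Qu\|_\infty\le2\mu\|u\|_\infty$.

Put $w=|v|+\|Qu\|_\infty$. The matrix $I-\Delta$ is stochastic, so $\Delta w=\Delta|v|\le|\Delta v|\le\lambda w$. The definition of $\Xi$ now gives
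\[
\|Qf\|_\infty\le2\|w\|_\infty\le2\Xi\|w\|_1\le\frac{C\eps\mu\,\Xi}{1-\rho}\|f\|_\infty\le\tfrac12\|f\|_\infty .
\]
Also $\|\Pi f\|_\infty\le\mu\|f\|_2\le2\mu$. Hence $\|f\|_\infty\le4\mu$, and so $\|Qf\|_\infty\le C\eps\kappa/\sqrt K$.

Collecting the coordinates $k\le K$, we can write $F_i'=BF_i+e_i$. Here $B$ is a $K\times K$ matrix, $\|e_i\|\le C\eps\kappa$, and $\sum_i\pi_ie_iF_i^T=0$. Therefore
\[
\sum_i\pi_iF_i'F_i'^T=BB^T+\sum_i\pi_ie_ie_i^T .
\]
The left side is within $C\eps$ of $I$, because $\pi_i=(1+O(\eps))\pi_i'$. So the singular values of $B$ are within $C\eps\kappa$ of $1$, and $\|B-O\|\le C\eps\kappa$ for some orthogonal $O$. Since $\|F_i\|\ge1$, the bound on $F_i'$ follows. It implies the bound on $Y_i'$, and also $\mu'\le2\mu$. The statement about SPEC follows from the definition of $\gamma$, since the $K$-Means cost is invariant under $O$.

It remains to bound $\Xi'$. Let $w$ attain the maximum that defines $\Xi'$. From $(\Delta'+\lambda')w\le2\lambda'w$ we get $w\le2T'w\le2Tw+2\eps\Xi'$. The function $v=Tw+2\eps\Xi'$ is nonnegative and satisfies $\Delta v=\lambda(w-Tw)\le\lambda v$. Also $\|v\|_1\le2+2\eps\Xi'$. Hence
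\[
\Xi'\le2\|v\|_\infty\le4\Xi(1+\eps\Xi').
\]
As $\eps\Xi\le1/8$, this gives $\Xi'\le8\Xi$, and thus $\kappa'\le C\kappa$.
\end{proof}

\begin{lemma}\label{lem:weights}
For every graph $A$ and every vertex $x$ there are numbers $I_{ij}^x=I_{ji}^x\ge0$ with
\begin{equation}\label{eq:I}
\sum_{i<j}I_{ij}^x\le\tfrac12\log(1/\pi_*),\qquad\max_i\sum_jI_{ij}^x\le2,
\end{equation}
for which the following holds. Let $A'_{ij}=(1+\xi_{ij})A_{ij}+\zeta_{ij}$ be a graph, where $\xi,\zeta$ are symmetric, $|\xi_{ij}|\le\eta\le c$ and $|\zeta_{ij}|\le\eta\lambda D_*/M$. Then \eqref{eq:C1} holds with $\eps=C\eta$, and
\[
\|T'-T\|_\infty\le C\eta+2\max_x\Big(\sum_{i<j}I_{ij}^x\,\xi_{ij}^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Let $\tilde A_{ij}=(1+\xi_{ij})A_{ij}$, with Laplacian $\tilde L$ and form $\tilde\cE$. Put $L_\zeta=L'-\tilde L$. The absolute row sums of $L_\zeta$ are at most $2\eta\lambda D_*$. Hence
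\[
|u^T(L'-L)u|\le\eta\,u^TLu+2\eta\lambda\,u^TDu,\qquad|D_i'-D_i|\le3\eta D_i .
\]
The Courant--Fischer theorem gives \eqref{eq:C1}. In particular, $S'=\lambda'D'$ satisfies $\|S^{-1}(S'-S)\|_\infty\le C\eta$.

Let $\tilde T=(\tilde L+S)^{-1}S$, which is stochastic. From $(L'+S')T'=S'$ we get
\[
T'-\tilde T=\tilde T\,S^{-1}\big[(S'-S)(I-T')-L_\zeta T'\big].
\]
So $\|T'-\tilde T\|_\infty\le C\eta$, and it remains to compare $\tilde T$ with $T$.

Fix $x$. Let $G$ and $\tilde G$ be the $x$th columns of $(L+S)^{-1}$ and $(\tilde L+S)^{-1}$. They are positive. The $x$th rows of $T$ and $\tilde T$ are the probability vectors $\alpha=SG$ and $\tilde\alpha=S\tilde G$. For every function $\phi$,
\begin{equation}\label{eq:weak}
\alpha(\phi)=\phi_x-\cE(G,\phi),\qquad\tilde\alpha(\phi)=\phi_x-\tilde\cE(\tilde G,\phi).
\end{equation}
Define
\[
I_{ij}^x=A_{ij}\frac{(G_i-G_j)^2}{G_i+G_j}.
\]

\emph{Proof of \eqref{eq:I}.} For $a,b>0$ we have $(a-b)^2/(a+b)\le\frac12(a-b)\log(a/b)$. The function $\phi=\log(\alpha/\pi)$ differs from $\log G$ by a constant. So \eqref{eq:weak} gives
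\[
2\sum_{i<j}I_{ij}^x\le\cE(G,\phi)=\log(\alpha_x/\pi_x)-\KL(\alpha\|\pi)\le\log(1/\pi_*).
\]
Next fix $i$, and let $\phi$ be the indicator of $\{G\ge G_i\}$ or of $\{G>G_i\}$. Every edge contributes a nonnegative amount to $\cE(G,\phi)$, and $\cE(G,\phi)\le1$ by \eqref{eq:weak}. The first choice counts all edges from $i$ to smaller values of $G$, and the second counts all edges from $i$ to larger values. Hence $\sum_jI_{ij}^x\le\sum_jA_{ij}|G_i-G_j|\le2$.

\emph{The entropy estimate.} Put $r=G/\tilde G=\alpha/\tilde\alpha$. Since $\tilde\alpha(r)=1$ and $\log r_x-r_x+1\le0$, equation \eqref{eq:weak} gives
\[
\KL(\alpha\|\tilde\alpha)=\alpha(\log r)-\tilde\alpha(r)+1\le\tilde\cE(\tilde G,r)-\cE(G,\log r).
\]
For an edge $\{i,j\}$, put
\[
s=\log\frac{r_i}{r_j},\qquad\psi(s)=e^s-1-s,\qquad u=\frac{\xi_{ij}}{1+\xi_{ij}}\cdot\frac{G_i-G_j}{G_i+G_j}\in(-1,1).
\]
The contribution of this edge to the right side is
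\begin{align*}
&\tilde A_{ij}\big[G_i(1-e^{-s})+G_j(1-e^s)\big]-A_{ij}(G_i-G_j)s\\
&\qquad=\tilde A_{ij}\big[G_i\,(us-\psi(-s))+G_j\,(us-\psi(s))\big].
\end{align*}
We have $\sup_s\,(us-\psi(s))=(1+u)\log(1+u)-u\le u^2$, and the same bound holds for $-u$. So the contribution is at most $\tilde A_{ij}(G_i+G_j)u^2\le2I_{ij}^x\xi_{ij}^2$. By Pinsker's inequality,
\[
\sum_i|\alpha_i-\tilde\alpha_i|\le\sqrt{2\,\KL(\alpha\|\tilde\alpha)}\le2\Big(\sum_{i<j}I_{ij}^x\xi_{ij}^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dist}
Let $A,A'$ be the affinity matrices of distances $d,d'$ with $\max_{i,j}|d_{ij}'-d_{ij}|\le\epsilon\le c\sigma/\sqrt R$. Then $A'_{ij}=(1+\xi_{ij})A_{ij}+\zeta_{ij}$, where $\xi,\zeta$ are symmetric and
\[
|\xi_{ij}|\le\frac{C\sqrt R}{\sigma}\,|d_{ij}'-d_{ij}|,\qquad|\zeta_{ij}|\le\frac\epsilon\sigma\cdot\frac{\lambda D_*}M .
\]
\end{lemma}
\begin{proof}
If $d_{ij}\le4\sigma\sqrt R$, then $|\log(A_{ij}'/A_{ij})|\le5\sqrt R\,|d_{ij}'-d_{ij}|/\sigma\le5c$, and we take $\zeta_{ij}=0$. Otherwise we take $\xi_{ij}=0$. In that case both distances are at least $3\sigma\sqrt R$. On this range, the derivative of $y\mapsto e^{-y^2/2\sigma^2}$ has absolute value at most $\sigma^{-1}e^{-y^2/4\sigma^2}\le\sigma^{-1}e^{-2R}$. The bound on $\zeta_{ij}$ follows from \eqref{eq:R}.
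\end{proof}

\begin{lemma}\label{lem:stat}
Fix $t\ge1$ and $\delta\in(0,1)$, and put
\[
\eps=\sqrt{\frac{R\log(1/(\pi_*\delta))}{\sigma^2t}},\qquad
\hat\eps=\sqrt{\frac{\hat R\log(1/(\hat\pi_*\delta))}{\sigma^2t}} .
\]
On an event of probability at least $1-\delta$, both of the following hold.
\begin{itemize}
\item[(a)] If $\eps\le2c$, then $\hat A$ is $C\eps$-close to $A$.
\item[(b)] If $\hat\eps\le c$, then $A$ is $C\hat\eps$-close to $\hat A$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $z_i$ be the distance between the empirical and true mean embeddings of sequence $i$. The $z_i$ are independent, and $|\hat d_{ij}-d_{ij}|\le z_i+z_j$. By Lemma~\ref{lem:mcd}, $\E\exp(c_1tz_i^2)\le2$ for an absolute constant $c_1>0$.

Let $I^x$ be the weights of Lemma~\ref{lem:weights} for the true graph $A$. They are not random. Put $J_i=\sum_jI_{ij}^x\le2$. By independence, Jensen's inequality and \eqref{eq:I},
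\[
\E\exp\Big(\frac{c_1t}2\sum_iJ_iz_i^2\Big)\le\prod_i2^{J_i/2}\le\frac1{\pi_*} .
\]
Also $\sum_{i<j}I_{ij}^x(z_i+z_j)^2\le2\sum_iJ_iz_i^2$. We apply Markov's inequality and a union bound over the $M\le1/\pi_*$ vertices. With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
\max_iz_i^2\le\frac{C\log(M/\delta)}t,\qquad
\max_x\sum_{i<j}I_{ij}^x(z_i+z_j)^2\le\frac{C\log(1/(\pi_*\delta))}t .
\end{equation}
On this event, (a) follows from Lemmas~\ref{lem:dist} and~\ref{lem:weights}.

For (b), the first bound in \eqref{eq:good} and $M\le1/\hat\pi_*$ give $\max_{i,j}|\hat d_{ij}-d_{ij}|\le C\hat\eps\sigma/\hat R^{1/2}$. Apply Lemmas~\ref{lem:dist} and~\ref{lem:weights} with $\hat A$ as the reference graph. They give \eqref{eq:C1} with parameter $C\hat\eps$. Hence $R\le2\hat R$ and $\log(1/\pi_*)\le2\log(1/\hat\pi_*)$, so $\eps\le2\hat\eps$. Now (a) applies, and closeness is symmetric up to a factor $2$.
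\end{proof}

\section{Auxiliary Results from the Literature}\label{app:aux}

\begin{lemma}\label{lem:mcd}
Let $z$ be the distance between the true mean embedding and the empirical mean embedding of $t$ i.i.d. samples, where $\mathsf k(x,x)\le1$. Then $\Prob[z>(1+s)/\sqrt t]\le e^{-s^2/2}$ for all $s\ge0$.
\end{lemma}
\begin{proof}
We have $\E z^2\le1/t$, and changing one sample changes $z$ by at most $2/t$. Apply McDiarmid's inequality \cite{mcdiarmid}.
\end{proof}

\begin{lemma}\label{lem:change}
Suppose that an algorithm stops almost surely under $P^0$ and $P^1$. Suppose that an event determined at its stopping time has probability at least $1-\delta$ under $P^0$ and at most $\delta$ under $P^1$, where $\delta<1/2$. Then
\[
\E_{P^0}[N]\sum_i\KL(p_i^0\|p_i^1)\ge\log\frac1{2.4\,\delta}.
\]
\end{lemma}
\begin{proof}
This is Lemma 1 of \cite{kcg}, combined with the bound on the binary relative entropy given there.
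\end{proof}

\end{document}
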